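# Safe linear approximations of polynomial size for robust models with a fixed number of state variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the worst-case expected violation is less conservative than requiring feasibility in every scenario. For $n$ independent parameters with known support, mean and mean absolute deviation, however, the exact reformulation involves $3^n$ scenarios. This paper avoids that enumeration for convex piecewise linear models that can be evaluated step by step with a fixed number of state variables. We construct an explicit linear program that is safe and allows any number of here-and-now variables.

For recursions with polynomially many slopes, the program has relative error at most $\epsilon$ and size polynomial in the input and $1/\epsilon$. This covers the expected sum of violations of arbitrary linear constraints. It also covers the conditional value at risk of the total or the largest violation, with a relative error in the risk level, when the sparsity pattern has bounded pathwidth. The same guarantee holds for multistage problems with adjustable decisions and nonnegative costs whose value functions are Lipschitz and have polynomially many kink directions, such as L♮-convex ones. In that case there is also an additive error, whose reciprocal enters the size only logarithmically.

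Both the approximation and a structural restriction are necessary. Exact linear reformulations can require size $2^{\Omega(n/\log n)}$. For the tail of an uncertain cost plus the total violation, a family of sparsity patterns has approximations of quasi-polynomial size if and only if its treewidth is polylogarithmic.

**Keywords:** robust optimization, ambiguity, independence, extended formulations, dynamic programming

## 1 Introduction

Robust Optimization protects a solution against every scenario in an uncertainty set, one constraint at a time. The resulting problems are often easy to solve, but their solutions can be expensive or fail to exist. Roos and den Hertog (2020) propose to allow some violation and to bound its worst-case expected total. The worst case is taken over distributions with given support, mean and mean absolute deviation (MAD). For independent parameters it is attained by a product of three-point distributions (Ben-Tal and Hochman, 1972; Postek et al., 2018).

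This product distribution is also the main obstacle. A constraint with $n$ uncertain coefficients gives $3^n$ terms, and a multistage problem gives a scenario tree with $3^n$ leaves. For this reason Roos and den Hertog set aside their reformulation of joint chance constraints, and drop independence for left-hand side uncertainty. Dropping independence can bring back much of the conservatism. Consider the constraint $\zeta_1+\dots+\zeta_n\le n/2$ with symmetric signs $\zeta_j$. Its worst-case expected violation is $n/4$ without independence and at most $\frac n2e^{-n/8}$ with it.

One way around the enumeration is to use safe analytic bounds, such as those of Nemirovski and Shapiro (2006) and Postek et al. (2018). These are compact, but their accuracy cannot be prescribed. Sampling does offer a prescribed accuracy, but only with some probability. Its standard sample sizes grow as violations become rare, and grow exponentially with the number of stages (Shapiro and Nemirovski, 2005).

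A third way is approximate dynamic programming. Fully polynomial approximation schemes are known for stochastic dynamic programs with a scalar state (Halman et al., 2014; Halman and Nannicini, 2019) and for counting the solutions of a fixed number of knapsack constraints (Gopalan et al., 2011). For several state variables, Chen et al. (2014) treat L♮-convex problems with an additive error in pseudo-polynomial time. Lan (2022) bounds the complexity of dual dynamic programming for an additive error. These methods are algorithms rather than reformulations. They do not give constraints that can be added to a linear or mixed-integer model whose many decision variables determine the data of the dynamic program.

In this paper we obtain such constraints. We approximate each value function by affine functions whose slopes are fixed in advance. Their intercepts, and the points at which they are certified, are decision variables. The main difficulty is to find a small set of slopes that gives a *relative* error for every decision when there are several state variables. Geometric grids in one dimension are the basis of the schemes cited above, and grids on dual variables appear in Chow et al. (2015) and Kolarijani and Mohajerin Esfahani (2023). To our knowledge, the two results on slopes in higher dimensions proved here, Lemmas 2 and 3, are new.

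The approach has the following properties, with size polynomial for a fixed number of state variables:

- It is deterministic and safe, and the here-and-now variables may be integer.
- For recursions with polynomially many slopes, its relative error is at most $\epsilon$, however small the expectation is (Theorem 1).
- It handles fully adjustable decisions if costs are nonnegative and the value functions are Lipschitz with polynomially many kink directions. The error is then relative, up to an exponentially small additive term (Theorem 2).
- For sparsity patterns of bounded pathwidth, one formulation covers the whole range from the expected to the worst-case sum of violations (Theorem 3).

We also prove two lower bounds that hold for all linear formulations:

- An exact reformulation of a single expected violation can require size $2^{\Omega(n/\log n)}$ (Theorem 4).
- For the tail of an uncertain cost plus the total violation, any finite relative error requires a size exponential in a power of the treewidth (Theorem 5).

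Section 2 develops the approach. Section 3 applies it to left-hand side uncertainty, Section 4 gives the lower bounds and Section 5 concludes.

## 2 Proposed Approach

Section 2.1 introduces the problem and Section 2.2 the linear program. Sections 2.3 and 2.4 construct its slopes, without and with adjustable decisions. Throughout, $u^+=\max\{0,u\}$, logarithms have base 2, and the size of a linear program is its number of inequalities.

### 2.1 Problem Definition

Consider uncertain constraints $u_i(x,\zeta)\le0$, where
$$u_i(x,\zeta)=b_i(x)+\sum_{j=1}^n a_{ij}(x)\zeta_j,\qquad i=1,\dots,m,$$
and $a_{ij}$ and $b_i$ are affine in $x$. The model of Roos and den Hertog (2020) is
$$\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\Big[\sum_{i=1}^m u_i(x,\zeta)^+\Big]\le\alpha, \tag{P1}$$
where $X$ contains the nominal constraints.

We let $\mathcal P$ consist of the distributions under which the $\zeta_j$ are mutually independent, lie in $[-1,1]$, and have mean $0$ and MAD $d_j\in(0,1]$. Bounding a convex function $\varphi$ by its chords on $[-1,0]$ and $[0,1]$ gives
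$$\mathbb E\,\varphi(\zeta_j)\le \tfrac{d_j}2\varphi(-1)+(1-d_j)\varphi(0)+\tfrac{d_j}2\varphi(1). \tag{1}$$
Applying (1) to one parameter at a time shows that the product $\mathbb P^*$ of these three-point distributions is a worst case for every convex function of $\zeta$. We write $p$ for the smallest positive number among the $d_j/2$ and $1-d_j$.

Mutual independence is needed here. If $\zeta_1,\zeta_2$ are independent signs and $\zeta_3=\zeta_1\zeta_2$, the three are pairwise independent, but $\mathbb E(\zeta_1+\zeta_2+\zeta_3-2)^+$ is $1/4$ instead of $1/8$.

We treat (P1) as part of a more general model with $N$ steps. Let $\omega_0,\dots,\omega_N$ be a Markov chain with fixed $\omega_0$ and transition probabilities $P_j(\omega,\omega')$. At each step it takes at most $S$ values, called *modes*, each with positive probability. Sums over $\omega'$ range over transitions of positive probability.

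The *state* $t_j\in\mathbb R^k$ starts at $t_0=0$. After observing $\omega_j$, one moves to a state $t_j$ at cost $f_j(x,\omega_j,t_{j-1},t_j)\in[0,\infty]$. There is a terminal cost $F_N(x,\omega_N,t_N)\ge0$. For each mode these costs are convex and polyhedral jointly in their other arguments, and their epigraphs are given by linear systems of size at most $s$, possibly with auxiliary variables.

The value functions and the expected cost are
$$F_{j-1}(x,\omega,t)=\sum_{\omega'}P_j(\omega,\omega')\min_{t'}\big\{f_j(x,\omega',t,t')+F_j(x,\omega',t')\big\},\qquad H(x)=F_0(x,\omega_0,0). \tag{2}$$
Each $F_j(x,\omega,\cdot)$ is nonnegative, convex and polyhedral.

This model includes adjustable decisions under the ambiguity set $\mathcal P$. Let $\omega_j=\zeta_j$ follow $\mathbb P^*$ and let $F_N$ not depend on the mode. Suppose that $f_j$ is jointly convex in $(\zeta_j,t,t')$ for fixed $x$. The minimum in (2) is then convex in $\zeta_j$. By (1), the policy that attains these minima costs at most $H(x)$ under every $\mathbb P\in\mathcal P$, and no policy costs less under $\mathbb P^*$. Hence $H(x)$ is the optimal worst-case expected cost.

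### 2.2 Bounding the Value Functions with Fixed Slopes

Interpolating $F_j$ on a grid of states multiplies its values by weights that depend on $x$, which destroys convexity. We therefore fix a finite set $\Gamma\subset\mathbb R^k$ of slopes, together with $\eta\in(0,1]$ and $\delta\ge0$.

For each triple $\nu=(j,\omega,g)$ with $g\in\Gamma$, introduce an intercept $h_\nu\in\mathbb R$ and a point $\tau_\nu\in\mathbb R^k$. If $j<N$, also introduce $y_{\nu\omega'}\in\mathbb R^k$ and $z_{\nu\omega'}\in\mathbb R$ for each successor $\omega'$ of $\omega$. Let $U(x)$ be the smallest $\alpha$ for which the following system is feasible:
$$
\begin{aligned}
\alpha&\ge(1+\eta)h_\nu && j=0, &&\text{(3a)}\\
h_\nu+g^\top\tau_\nu&\ge\delta\|\tau_\nu\|_1+\sum_{\omega'}P_{j+1}(\omega,\omega')\big[f_{j+1}(x,\omega',\tau_\nu,y_{\nu\omega'})+z_{\nu\omega'}\big] && j<N, &&\text{(3b)}\\
z_{\nu\omega'}&\ge(1+\eta)\big(h_{(j+1,\omega',g')}+g'^\top y_{\nu\omega'}\big)\quad\forall g'\in\Gamma && j<N, &&\text{(3c)}\\
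h_\nu+g^\top\tau_\nu&\ge\delta\|\tau_\nu\|_1+F_N(x,\omega,\tau_\nu) && j=N. &&\text{(3d)}
\end{aligned}
$$
After inserting the descriptions of the costs, this system is linear in all variables, including $x$. Its size is
$$O\big(NS^2|\Gamma|(|\Gamma|+s+k)\big). \tag{4}$$

We say that $\Gamma$ *supports* a function $F\ge0$ if for every $t^0\in\mathbb R^k$ there is an affine function $\ell\le F$ with slope in $\Gamma$ and $(1+\eta)\ell(t^0)\ge F(t^0)$. Let $H_\delta(x)$ be the optimal expected cost when $\delta\|t_j\|_1$ is added to the cost for every $j$.

**Lemma 1.** *Fix $x$. Suppose that all $F_j(x,\omega,\cdot)$ are finite and that $\Gamma$ supports each $F_j(x,\omega,\cdot)+\delta\|\cdot\|_1$. Then*
$$H(x)\le U(x)\le(1+\eta)^{N+1}H_\delta(x).$$

*Proof.* We omit $x$. For the first inequality, take a solution of (3). We show by backward induction that
$$F_j(\omega,t)\le(1+\eta)\max_{g\in\Gamma}\{h_{(j,\omega,g)}+g^\top t\}\qquad\forall t. \tag{5}$$
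For every $\nu=(j,\omega,g)$ we have
$$h_\nu+g^\top\tau_\nu\ge F_j(\omega,\tau_\nu)+\delta\|\tau_\nu\|_1. \tag{6}$$
For $j=N$ this is (3d). For $j<N$, (3c) and the induction hypothesis give $z_{\nu\omega'}\ge F_{j+1}(\omega',y_{\nu\omega'})$, so (6) follows from (3b) and (2).

Given $t$, choose an affine minorant $\ell$ of $F_j(\omega,\cdot)+\delta\|\cdot\|_1$ with slope $g\in\Gamma$ and $(1+\eta)\ell(t)\ge F_j(\omega,t)$. Let $\nu=(j,\omega,g)$. By (6), $\ell$ lies below $h_\nu+g^\top(\cdot)$ at $\tau_\nu$. The two functions have the same slope, so this holds everywhere, which proves (5). Taking $j=0$ and $t=0$ and using (3a) gives $H\le\alpha$.

For the second inequality, let $G_j$ be the value functions of the penalized problem, including the term $\delta\|t_j\|_1$. They are finite and polyhedral. Put $\gamma_j=(1+\eta)^{N-j}$. We construct a solution forwards, starting from $\tau_\nu=0$ for $j=0$.

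Suppose the points of step $j$ have been chosen. Set
$$h_\nu=\gamma_jG_j(\omega,\tau_\nu)-g^\top\tau_\nu .$$
If $j=N$, this satisfies (3d). Otherwise let $y_{\nu\omega'}$ minimize $f_{j+1}(\omega',\tau_\nu,\cdot)+G_{j+1}(\omega',\cdot)$, and set $z_{\nu\omega'}=\gamma_jG_{j+1}(\omega',y_{\nu\omega'})$. Then (3b) holds because $\gamma_j\ge1$ and costs are nonnegative.

Finally, choose $\tau_{(j+1,\omega',g')}$ to minimize $\gamma_{j+1}G_{j+1}(\omega',y)-g'^\top y$ over the finitely many points $y=y_{\nu\omega'}$ of step $j$. This choice gives (3c). Constraint (3a) holds with $\alpha=(1+\eta)\gamma_0H_\delta$. ∎

It remains to find small supporting sets. For a set $\Lambda\subset\mathbb R^k$ of $L$ vectors, let $\Gamma(\Lambda,Z,r_1,r_2)$ consist of all sums of $k$ terms of the form $z2^e\lambda$. Here $\lambda\in\Lambda$, and $z,e$ are integers with $|z|\le Z$ and $r_1\le2^e\le r_2$. Thus
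$$|\Gamma(\Lambda,Z,r_1,r_2)|\le\big[L(2Z+1)(1+\log(r_2/r_1))\big]^k. \tag{7}$$
We use two elementary facts.

**(R)** If $2r_1\le l\le r_2$, every interval of length at least $l$ inside $[-Zl/2,Zl/2]$ contains an admissible coefficient $z2^e$. To see this, take $2^e\in(l/2,l]$.

**(B)** From finitely many vectors, choose a basis of their span with maximal volume. By Cramer's rule, each of the vectors has coordinates in $[-1,1]$ in this basis.

From now on, $\epsilon\in(0,1]$ and $\eta=\epsilon/(2(N+1))$, so that $(1+\eta)^{N+1}\le1+\epsilon$.

### 2.3 Bounding the Expected Excess of a Recursion

A *recursion* is given by
$$t_j=T_j(x,\omega_j,t_{j-1}),\qquad V=e_1^\top t_N .$$
For each mode, every component of $T_j$ is a maximum of finitely many functions that are affine in $(x,t)$ and nondecreasing in $t$. We are interested in $H(x)=\mathbb E V^+$. This is a special case of (2): take $F_N=(e_1^\top t)^+$, and let $f_j$ be $0$ if $t'\ge T_j(x,\omega,t)$ and $\infty$ otherwise. By monotonicity, $t'=T_j(x,\omega,t)$ is optimal.

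We call $\Lambda$ a *slope set* if, for every $x$, every $j$ and every continuation of the chain, $V$ as a function of $t_j$ is a maximum of finitely many affine functions with slopes in $\Lambda$.

For example, consider the total waiting time in an appointment schedule. It is computed from the current waiting time and a running total, and it has a slope set with $O(N)$ elements. The cost of an order plan with constant holding and backlog rates is computed from the stock, its negative and a running total. It has a slope set with $O(N^2)$ elements. Any threshold can be subtracted from the total in the first step.

**Lemma 2.** *Let $F=\sum_\sigma \pi_\sigma\psi_\sigma^+$, where the probabilities $\pi_\sigma$ are at least $\mu>0$. Suppose each $\psi_\sigma$ is a maximum of finitely many affine functions with slopes in $\Lambda$, and $|\Lambda|=L$. Then $\Gamma(\Lambda,8L/\eta,\eta\mu/4,1)$ supports $F$.*

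*Proof.* Fix $t^0$. For each $\sigma$ with $\psi_\sigma(t^0)>0$, choose an affine piece $\ell_\sigma$ that is active at $t^0$. Let $\ell_\lambda$ be the sum of $\pi_\sigma\ell_\sigma$ over the chosen pieces with slope $\lambda$. Its slope is $q_\lambda\lambda$, with $q_\lambda=0$ or $\mu\le q_\lambda\le1$.

For any weights $\kappa_\lambda\in[1/(1+\eta),1]$, the function $\ell=\sum_\lambda\kappa_\lambda\ell_\lambda$ satisfies
$$\ell\le F,\qquad (1+\eta)\ell(t^0)\ge F(t^0).$$
We choose the weights so that the slope of $\ell$ lies in the grid. If all $q_\lambda\lambda$ vanish, the slope is $0$ and we are done.

Otherwise apply (B) to the vectors $q_\lambda\lambda$, and start with all weights equal to $1/(1+\eta)$. The slope is then $\sum\theta_\lambda q_\lambda\lambda$, where the sum is over the basis and $|\theta_\lambda|\le L$. The weight of each basis vector can be raised independently by up to $\eta/(1+\eta)\ge\eta/2$. Its coefficient therefore ranges over an interval of length at least $\eta q_\lambda/2$ inside $[-2Lq_\lambda,2Lq_\lambda]$. Now apply (R) with $l=\eta q_\lambda/2$. ∎

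**Theorem 1.** *Suppose a recursion has a slope set $\Lambda$ with $L$ elements, and every possible path of the chain has probability at least $\mu$. Then (3), with $\delta=0$ and the grid of Lemma 2, satisfies*
$$\mathbb EV^+\le U(x)\le(1+\epsilon)\,\mathbb EV^+\qquad\forall x.$$
*Its size is given by (4), where for an absolute constant $C$*
$$|\Gamma|\le\Big(\frac{CL^2N}{\epsilon}\log\frac{2N}{\epsilon\mu}\Big)^k.$$

*Proof.* Each $F_j(x,\omega,\cdot)$ has the form in Lemma 2, with $\sigma$ ranging over the continuations of the chain. Apply Lemma 1 and (7). ∎

Since $\log(1/\mu)$ is polynomial in the input length, the size is polynomial whenever $k$ is fixed and $L$ is polynomially bounded.

### 2.4 Bounding the Expected Cost with Adjustable Decisions

With adjustable decisions, the value function is in general no longer an average of scenario-wise maxima of the kind used in Lemma 2. We replace that structure by a geometric condition.

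A finite convex piecewise linear function has *kink directions in $\Lambda$* if every edge of each of its subdifferentials is parallel to a vector in $\Lambda$. In other words, its gradient jumps only in those directions. We scale these vectors so that $\|\lambda\|_\infty=1$.

Some condition of this kind is needed for a supporting set to be small. If the zero set of $F$ is a polygon, a finite supporting set must contain a normal to each of its edges.

**Lemma 3.** *Let $F:\mathbb R^k\to\mathbb R$ be convex and piecewise linear, with subgradients in $[-B,B]^k$ and kink directions in $\Lambda$, where $|\Lambda|=L$. Suppose $F\ge\delta\|\cdot\|_1$ with $\delta>0$. Then $\Gamma(\Lambda,1152k^4L/\eta,\eta\delta/(4k),B)$ supports $F$.*

The number of pieces of $F$ plays no role in this bound. The proof considers the slopes of all affine minorants whose value at $t^0$ is at least $-F(t^0)$. It shows that this convex set is comparable to a parallelepiped whose edges are kink directions. The details are in Appendix A.

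**Theorem 2.** *Suppose that for every $x\in X$ all $F_j(x,\omega,\cdot)$ are finite, have subgradients in $[-B,B]^k$, and have kink directions in a set $\Lambda$ of $L$ vectors that contains the unit vectors. Let $0<\delta\le B$. Then (3), with the grid of Lemma 3 for the bound $2B$, satisfies*
$$H(x)\le U(x)\le(1+\epsilon)\big(H(x)+N\delta R\big)\qquad\forall x\in X.$$
*Here $R$ is any bound on $\max_j\mathbb E\|t_j\|_1$ under an optimal policy for $x$. The size is given by (4), where for an absolute constant $C$*
$$|\Gamma|\le\Big(\frac{Ck^4L^2N}{\epsilon}\log\frac{2kNB}{\epsilon\delta}\Big)^k.$$

*Proof.* The subdifferentials of $F_j+\delta\|\cdot\|_1$ are Minkowski sums of those of $F_j$ and boxes. Every edge of a Minkowski sum is parallel to an edge of a summand, so Lemma 3 applies with $2B$ in place of $B$. Using the optimal policy in the penalized problem gives $H_\delta\le H+N\delta R$. Apply Lemma 1 and (7). ∎

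The additive term can thus be made exponentially small at polynomial cost. For $k=1$ the condition on kink directions always holds. For larger $k$ it holds in a standard class of models.

**Corollary 1.** *Suppose that for every $x\in X$ the functions $f_j(x,\omega,\cdot,\cdot)$ and $F_N(x,\omega,\cdot)$ are L♮-convex. Suppose also that the value functions are finite, with subgradients in $[-B,B]^k$. Then Theorem 2 applies with $L=k(k+1)/2$.*

*Proof.* Polyhedral L♮-convex functions are closed under nonnegative combinations and partial minimization. Their subdifferentials are M♮-convex polyhedra, whose edges are parallel to vectors $e_a$ or $e_a-e_b$ (Murota, 2003). By (2) and induction, this applies to every $F_j$. ∎

The class contains all sums of convex piecewise linear functions of single variables and of differences of two variables. It also allows bounds on such differences. Lost-sales inventory models with a fixed lead time are a well-known L♮-convex example (Zipkin, 2008). To write them in this form, take cumulative sales and cumulative deliveries as the state, and penalize negative stock so that the value functions are finite. Capacities and order commitments can enter through $x$ without increasing $k$, provided that finiteness is preserved.

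## 3 Left-Hand Side Uncertainty

### 3.1 The Expected Sum of Violations

In (P1) the expectation separates over the constraints, so no assumption on the sparsity pattern is needed.

**Corollary 2.** *There is a linear system of size $O(mn^5\log^2(1/p)/\epsilon^2)$ whose value overestimates the worst-case expected sum of violations in (P1) by a factor between $1$ and $1+\epsilon$, for every $x$.*

*Proof.* For constraint $i$, use $t_j=t_{j-1}+a_{ij}(x)\zeta_j$ under $\mathbb P^*$, and add $b_i(x)$ in the first step. Here $k=1$ and $\Lambda=\{1\}$. In the proof of Lemma 2 there is a single slope $q$, which is $0$ or lies in $[p^n,1]$. It can be rounded down to $0$ or to a power of $1/(1+\eta)$. Hence $O(n^2\log(1/p)/\epsilon)$ slopes suffice. Apply Lemma 1 and (4), and add the $m$ bounds. ∎

Let $v(\alpha)$ be the optimal value of (P1). The approximate problem has an optimal value between $v(\alpha)$ and $v(\alpha/(1+\epsilon))$. If $X$ is convex, so is $v$. When $v(0)$ and $v(\alpha)$ are finite, the loss in objective value is then at most $\epsilon\,(v(0)-v(\alpha))$. Note that $v(0)$ is the value of the standard robust solution for the box $[-1,1]^n$.

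### 3.2 Between the Expected and the Worst-Case Violation

The tail of the total violation does not separate over the constraints. Consider
$$V^{\rm sum}=u_0+\sum_{i=1}^m u_i^+,\qquad V^{\max}=\max_{1\le i\le m}\phi_iu_i .$$
Here $u_0$ is an optional uncertain cost of the same form as the $u_i$, and the $\phi_i>0$ are fixed scaling factors.

The *incidence graph* joins constraint $i\ge1$ to parameter $j$ if $a_{ij}$ is not identically zero. The cost $u_0$ is unrestricted. If each constraint has its own parameters, as in Roos and den Hertog (2020), this graph is a union of stars and has pathwidth one.

**Theorem 3.** *Let $V$ be $V^{\rm sum}$ or $V^{\max}$. Given a path decomposition of the incidence graph of width $w$, one can construct a linear system of size*
$$\big(2^w(m+n)\log(1/p)/\epsilon\big)^{O(w+1)}$$
*whose value satisfies, for all $x$ and $\beta$,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(V-\beta)^+\le U(x,\beta)\le(1+\epsilon)\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(V-\beta)^+ .$$

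*Proof.* Since $V$ is convex in $\zeta$, we may use $\mathbb P^*$. Refine the decomposition so that each step introduces or forgets one vertex. The mode records the values of the parameters in the current bag, so $S\le3^{w+1}$. The state holds a running total and one partial sum for each constraint in the bag, so $k=w+2$ suffices. Unused components are set to zero.

For $V^{\rm sum}$, a first step sets the total to $b_0(x)-\beta$. The other steps are as follows.

- When parameter $j$ is introduced, draw $\zeta_j$ and add $a_{0j}(x)\zeta_j$ to the total. Add $a_{ij}(x)\zeta_j$ to the partial sum of each constraint $i$ in the bag.
- When constraint $i$ is introduced, set its partial sum to $b_i(x)$ plus the terms $a_{ij}(x)\zeta_j$ of the parameters in the bag.
- When a constraint is forgotten, add the positive part of its partial sum to the total.
- When a parameter is forgotten, remove it from the mode.

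Every edge is counted exactly once, when its later endpoint is introduced. The output is therefore $V^{\rm sum}-\beta$, and $\{1\}\times\{0,1\}^{w+1}$ is a slope set.

For $V^{\max}$, let the partial sums compute $\phi_iu_i-\beta$. Start the total at zero and replace it by its maximum with each forgotten partial sum. The output is $(V^{\max}-\beta)^+$, and the unit vectors together with $0$ form a slope set.

In both cases $N=O(m+n)$ and $\mu=p^n$ is admissible. Apply Theorem 1, with $\beta$ as an additional here-and-now variable. ∎

Recall that the conditional value at risk is $\mathrm{CVaR}_\rho(V)=\inf_\beta\{\beta+\mathbb E(V-\beta)^+/\rho\}$ (Rockafellar and Uryasev, 2000). As $\mathbb P^*$ is a worst case for every $\beta$, Theorem 3 gives
$$\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\rho(V)\le\inf_\beta\Big\{\beta+\frac{U(x,\beta)}\rho\Big\}\le\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_{\rho/(1+\epsilon)}(V).$$
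The size does not depend on $\rho\in(0,1]$.

For $V^{\rm sum}$ with $u_0=0$, the left-hand side at $\rho=1$ is the expected violation in (P1). For $\rho\le p^n$, all three quantities equal the worst-case sum of violations over the box. For $V^{\max}$, we obtain a polynomial-size replacement for the system with $3^m$ scenarios in Section 2.5 of Roos and den Hertog (2020). It applies for fixed scaling factors and also allows left-hand side uncertainty.

## 4 Limits on the Size of Linear Formulations

The extension complexity $\mathrm{xc}(Q)$ of a polytope $Q$ is the smallest size of a linear system that projects onto it. We use the following standard consequence of Yannakakis (1991).

**Lemma 4.** *If the cone $\{(c,\beta):c^\top z\le\beta\ \forall z\in Q\}$ is the projection of a linear system of size $M$, then $\mathrm{xc}(Q)\le M+1$.*

*Proof.* For a vertex $z$ of $Q$, the function $\beta-c^\top z$ is nonnegative on the solutions of the system. By Farkas' lemma, it equals there a nonnegative combination of the $M$ slacks and the constant $1$. Evaluate this identity at lifts of the facet inequalities of $Q$. This gives a nonnegative factorization of the slack matrix with $M+1$ terms, and Yannakakis' theorem applies. ∎

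### 4.1 Exact Reformulations

Computational hardness for closely related polytopes was shown by Gopalan et al. (2018). The following bound is unconditional.

**Theorem 4.** *Let $d_j=1$ for all $j$. For infinitely many $n$, every linear system that projects onto the epigraph of $(a,b)\mapsto\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(a^\top\zeta-b)^+$ has size $2^{\Omega(n/\log n)}$.*

*Proof.* After a linear change of variables, the function is
$$F(a,b)=2^{-n}\sum_{z\in\{0,1\}^n}(a^\top z-b)^+ .$$
Göös et al. (2018) construct graphs of bounded degree on $r$ vertices whose stable set polytopes have extension complexity $2^{\Omega(r/\log r)}$. Take such a graph and give $z$ one coordinate per vertex and one per edge, so that $n=O(r)$.

Number the edges $l=1,2,\dots$, with endpoints $u_l,v_l$, and define $(a^*,b^*)$ by
$$a^{*\top}z-b^*=\sum_l4^l\,(z_{u_l}+z_{v_l}+z_l-1).$$
By uniqueness of expansions in base four, this vanishes exactly when $z_{u_l}+z_{v_l}+z_l=1$ for every edge. The vertex parts of these solutions are precisely the stable sets.

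Let $A=\{z:a^{*\top}z>b^*\}$ and $\ell(a,b)=2^{-n}\sum_{z\in A}(a^\top z-b)$. Then $F(a,b)\le\ell(a,b)$ holds if and only if $a^\top z\ge b$ on $A$ and $a^\top z\le b$ outside $A$.

Now let $c$ be supported on the vertex coordinates, and consider the condition
$$\exists\,\theta\in\mathbb R:\quad F(\theta a^*+c,\theta b^*+\beta)\le\ell(\theta a^*+c,\theta b^*+\beta). \tag{8}$$
It implies $c^\top z\le\beta$ for every stable set. Conversely, if $c^\top z\le\beta$ for every stable set, then (8) holds for large $\theta$. Since $\ell$ is linear, a system for the epigraph of $F$ gives a system of the same size for (8). Apply Lemma 4. ∎

### 4.2 Sparsity Patterns of Large Width

For a graph $G$, let $\mathrm{COR}(G)$ be the convex hull of the vectors that list the values $z_u$ on the vertices and $z_uz_v$ on the edges, for binary $z$. We use three known facts.

- The quantity $\mathrm{xc}(\mathrm{COR}(G))$ does not increase under taking minors, since deletion is a projection and contraction selects a face.
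- It is $2^{\Omega(r)}$ for the complete graph $K_r$ (Fiorini et al., 2015) and for the $r\times r$ grid (Aboulker et al., 2019).
- For an absolute constant $\gamma>0$, every graph of treewidth $w$ has a grid minor of side $\Omega(w^\gamma)$ (Chekuri and Chuzhoy, 2016).

**Theorem 5.** *Fix an incidence graph $G$. Let the decision variables be all coefficients of $u_0,\dots,u_m$ that $G$ allows, and put $H=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}(V^{\rm sum})^+$. Every linear system whose value satisfies $H\le U\le\theta H$ for some finite $\theta$ has size at least $\mathrm{xc}(\mathrm{COR}(G))-1$. This is $2^{\Omega(w)}$ for $G=K_{w,w}$, and $2^{\Omega(w^\gamma)}$ for every $G$ of sufficiently large treewidth $w$.*

*Proof.* The system describes $\{U\le0\}=\{H=0\}$ exactly. All sign vectors have positive probability under $\mathbb P^*$, and $V^{\rm sum}$ is convex. Hence $H=0$ if and only if
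$$u_0(\zeta)+\sum_{i=1}^m y_iu_i(\zeta)\le0\qquad\forall y\in\{0,1\}^m,\ \forall\zeta\in\{-1,1\}^n .$$
Substitute $\zeta=2z-\mathbf 1$. As the coefficients vary, the left-hand side ranges over all affine functions of the $y_i$, the $z_j$ and the products $y_iz_j$ on the edges of $G$. The set $\{H=0\}$ is therefore linearly equivalent to the cone of valid inequalities of $\mathrm{COR}(G)$. Apply Lemma 4 and the facts above, noting that $K_w$ is a minor of $K_{w,w}$. ∎

Pathwidth exceeds treewidth by at most a factor $O(\log(m+n))$ (Korach and Solel, 1993). Theorems 3 and 5 therefore give the following characterization.

**Corollary 3.** *Fix $\epsilon$ and a positive lower bound on $p$. A family of incidence graphs admits linear systems of quasi-polynomial size that safely approximate the function $H$ of Theorem 5 within a factor $1+\epsilon$ if and only if its treewidth is polylogarithmic in $m+n$.*

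## 5 Conclusion

The exponential number of scenarios caused by independence cannot be avoided in exact linear reformulations. It can be avoided at any prescribed relative accuracy for recursions with a fixed number of state variables and polynomially many slopes. Up to an exponentially small additive term, the same is true with fully adjustable decisions, under the Lipschitz and kink conditions of Theorem 2. The expected violation model of Roos and den Hertog (2020) can thus retain independence under left-hand side uncertainty and still have a safe linear approximation of polynomial size.

The polynomials in our bounds have high degree, and we have not tested the formulations numerically. Three questions remain open: how far the degree can be reduced, whether bounded treewidth allows polynomial instead of quasi-polynomial size, and whether the additive term in Theorem 2 can be removed.

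## A Proof of Lemma 3

We first record a decomposition of differences of subgradients, analogous to the conformal decomposition of a vector into circuits.

**Lemma 5.** *Let $F$ have kink directions in $\Lambda$. Let $g\in\partial F(t)$, $g'\in\partial F(t')$ and $d=t-t'$, and suppose $\lambda^\top d\ne0$ for all $\lambda\in\Lambda$. Then*
$$g-g'=\sum_{\lambda\in\Lambda}y_\lambda\lambda\quad\text{with}\quad y_\lambda\lambda^\top d\ge0\ \text{ for all }\lambda.$$

*Proof.* Let $\mathcal C$ be the cone of all such sums. A subdifferential $Q$ is a polytope with no edge orthogonal to $d$. It therefore has a unique vertex $Q^-$ that minimizes the inner product with $d$, and a unique vertex $Q^+$ that maximizes it. A polytope lies in the cone spanned by the edges at any of its vertices. Hence $q-Q^-\in\mathcal C$ and $Q^+-q\in\mathcal C$ for every $q\in Q$.

Divide the segment from $t'$ to $t$ into finitely many open intervals on which the set of active pieces is constant. On such an interval, all subgradients have the same inner product with $d$, so there is only one. This subgradient gives the one-sided derivatives in direction $d$ at both endpoints. It is therefore $Q^+$ at the left endpoint and $Q^-$ at the right endpoint. Adding the differences at all endpoints gives $g-g'\in\mathcal C$. ∎

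*Proof of Lemma 3.* Fix $t^0$ and put $v=F(t^0)$. If $v=0$, take $\ell=0$. Otherwise define the compact convex sets
$$D=\{g: g^\top u\le F(t^0+u)+v\ \ \forall u\},\qquad E=D-D .$$
The bound on the subgradients gives $D\subseteq[-B,B]^k$. For $g\in[-\delta,\delta]^k$ we have
$$g^\top u\le\delta\|t^0+u\|_1+\delta\|t^0\|_1\le F(t^0+u)+v,$$
so $[-\delta,\delta]^k\subseteq D$. In particular, $0\in D\subseteq E$.

Define the norm $\|u\|=\max_{e\in E}e^\top u$. For each $\lambda\in\Lambda$, choose $\rho_\lambda>0$ such that $\hat\lambda=\rho_\lambda\lambda$ lies on the boundary of $E$. Then $2\delta\le\rho_\lambda\le2B$.

**Step 1: if $\|u\|<v$, then $\partial F(t^0+u)\subseteq D$.**

Let $g\in\partial F(t^0+u)$ and $a=g^\top u-F(t^0+u)$. Then $g^\top u'-a\le F(t^0+u')$ for all $u'$. If $a\le v$, this shows that $g\in D$.

If $a>v$, multiply the inequality by $v/a$ and use $F\ge0$ to get $(v/a)g\in D\subseteq E$. But then
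$$\|u\|\ge\frac va\,g^\top u=v+\frac va F(t^0+u)\ge v,$$
which is a contradiction.

**Step 2: points deep inside $D$ are subgradients close to $t^0$.**

Let $c$ be the centroid of $D$. The classical inclusion $c-D\subseteq k(D-c)$ (see Schneider, 2014) gives $c+E/(k+1)\subseteq D$. Fix $e\in E$ and put
$$g_\pm=c\pm\frac e{2(k+1)} .$$
Then $g_\pm+E/(2(k+1))\subseteq D$, and so
$$F(t^0+u)-g_\pm^\top u\ge\frac{\|u\|}{2(k+1)}-v\qquad\forall u .$$
The left-hand side therefore attains its minimum at some $u_\pm$. This minimum is at most $v$, the value at $u=0$. It follows that
$$g_\pm\in\partial F(t^0+u_\pm),\qquad\|u_\pm\|\le4(k+1)v .$$

**Step 3: every $e\in E$ equals $\sum_\lambda y_\lambda\hat\lambda$ with $\sum_\lambda|y_\lambda|\le C_0$, where $C_0=144k^3L$.**

Draw $u'$ uniformly from the ball $\{\|u\|<v\}$. On this ball, $\hat\lambda^\top u$ ranges over $(-v,v)$. The closed ball contains the two cones that join any section $\{\hat\lambda^\top u=\text{const}\}$ to points at levels $\pm v$. Comparing volumes shows that the density of $\hat\lambda^\top u'$ is at most $k/(2v)$.

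Each of the $2L$ events $|\hat\lambda^\top(u_\pm-u')|<v/(4kL)$ thus has probability at most $1/(4L)$. We can therefore fix $u'$ with $\|u'\|<v$ and
$$|\hat\lambda^\top(u_\pm-u')|\ge\frac v{4kL}\qquad\forall\lambda\in\Lambda .$$

Take $g'\in\partial F(t^0+u')$. By Step 1, $g'\in D$, so $g_\pm-g'\in E$. Put $d_\pm=u_\pm-u'$. By Lemma 5, we can write $g_\pm-g'=\sum_\lambda y^\pm_\lambda\hat\lambda$ with $y_\lambda^\pm\hat\lambda^\top d_\pm\ge0$. Hence
$$\frac v{4kL}\sum_\lambda|y_\lambda^\pm|\le(g_\pm-g')^\top d_\pm\le\|d_\pm\|\le(4k+5)v\le9kv .$$
This gives $\sum_\lambda|y^\pm_\lambda|\le36k^2L$. The claim follows from $e=(k+1)(g_+-g_-)$.

**Step 4: $D$ contains a large parallelepiped.**

By Step 3, the vectors $\hat\lambda$ span $\mathbb R^k$. Choose a basis $\hat\lambda_1,\dots,\hat\lambda_k$ as in (B), and write $\hat\lambda_b=\rho_b\lambda_b$. By Step 3 again, every point of $D$ has coordinates in $[-C_0,C_0]$ in this basis.

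Since $\hat\lambda_b\in D-D$, the set $D$ contains a segment $[g_b,g_b+\hat\lambda_b]$. Averaging these $k$ segments shows that, for some $g_0$,
$$\Pi=g_0+\sum_{b=1}^k[0,1/k]\,\hat\lambda_b\subseteq D .$$

**Step 5: rounding.**

Let $q\in\partial F(t^0)$, and note that $q\in D$. For $g\in\Pi$, consider
$$\ell(t)=\Big(1-\frac\eta4\Big)\big(v+q^\top(t-t^0)\big)+\frac\eta4\big(-v+g^\top(t-t^0)\big).$$
This is a convex combination of two minorants of $F$, so $\ell\le F$. Moreover,
$$\ell(t^0)=(1-\eta/2)v\ge v/(1+\eta).$$

The slope of $\ell$ lies in $D$. As $g$ varies over $\Pi$, its coefficients on $\lambda_1,\dots,\lambda_k$ vary independently. The coefficient of $\lambda_b$ ranges over an interval of length $l_b=\eta\rho_b/(4k)$ inside $[-C_0\rho_b,C_0\rho_b]$.

We have $\eta\delta/(2k)\le l_b\le B$. Also $C_0\rho_b=Zl_b/2$ for $Z=8kC_0/\eta=1152k^4L/\eta$. By (R), we can choose $g$ so that the slope of $\ell$ lies in $\Gamma(\Lambda,Z,\eta\delta/(4k),B)$. ∎
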